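\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}

\title{Boltzmann Curves without a Spectral Gap:\\ Tame Energies in the Wasserstein Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a curve of Boltzmann densities $\rho_t\propto e^{-f_t}$ is driven by an integrable velocity field. Chemseddine, Wald, Duong and Steidl proved that this is so if the Fisher-Rao action is finite and a Poincar\'e inequality holds uniformly along the curve. First, we remove the Poincar\'e assumption for tame energies, that is, energies definable in an o-minimal structure. These include all finite expressions in polynomials, exponentials, logarithms and maxima. A moment of order $q>2$ and a rate $\partial_tf_t$ in $L_p$ with $1/p+1/q<1/2$ give Wasserstein absolute continuity away from finitely many times. Second, we show that the linear interpolation has no exceptional times. The same holds for the learned interpolation of M\'at\'e and Fleuret, started from a Gaussian, with any Lipschitz network. This case had been left open. The results extend to measurable energies lying between $U$ and $\kappa U$ for a tame $U$, and for light tails every $\kappa<2$ is admissible. Analytic examples show that the thresholds $q>2$ and $\kappa<2$ are sharp, and that exceptional times do occur for general curves.
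\end{abstract}

\section{Introduction}
A common way to sample from an unnormalized density $\rho_1\propto e^{-f_1}$ is to join it to a simple density $\rho_0$ by a curve $\rho_t=e^{-f_t}/Z_t$, and to look for a velocity field $v_t$ whose flow
\begin{equation}\label{ode}
\partial_t\varphi_t=v_t(\varphi_t),\qquad \varphi_0=\mathrm{Id},
\end{equation}
pushes $\rho_0$ forward to $\rho_t$. The standard curves have the form
\begin{equation}\label{interp}
f_t=(1-t)f_0+tf_1+t(1-t)\psi_t .
\end{equation}
The choice $\psi=0$ is the \emph{linear interpolation}. In the \emph{learned interpolation} of \cite{MF}, $\psi$ is a neural network. Before approximating $v_t$, one would like to know that it exists with integrable norm $\|v_t\|_{L_2(\rho_t)}$. This means that the curve is absolutely continuous in the Wasserstein space.

Chemseddine, Wald, Duong and Steidl \cite[Theorems 1 and 2]{CWDS} proved absolute continuity under a Poincar\'e inequality that is uniform in $t$. They verified this hypothesis for the linear interpolation under a drift condition, and left the learned interpolation open. The hypothesis forces exponential tails, so it fails for Neal's funnel, for Student mixtures, and even for some polynomial energies. Their other main hypothesis, finite Fisher-Rao action, fails for Lennard-Jones systems.

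We show that for energies given by a finite non-oscillating formula, no functional inequality has to be assumed. A weaker inequality, which suffices for transport, follows from a moment bound. The reason is that such an energy cannot keep forming new wells at infinity. We use no convexity, drift or coercivity condition, and no bound on spatial derivatives.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove an $L_r$--$L_2$ Poincar\'e inequality for every energy with a tame envelope. The range of $r$ is optimal up to its endpoint, and the constant is locally bounded outside finitely many times, see Theorem \ref{thm:poincare}.
\item We deduce Wasserstein absolute continuity, a bound on the optimal field and, for $C^2$ energies, the existence of the flow \eqref{ode}, see Theorem \ref{thm:ac}.
\item We show that the linear and the learned interpolation are absolutely continuous on all of $[0,1]$ under moment conditions on the end points, see Corollary \ref{cor:interp}.
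\item We give counterexamples at the boundary of these hypotheses, see Proposition \ref{prop:sharp}. In one of them, a real-analytic linear interpolation is absolutely continuous on no interval.
\end{enumerate}

\paragraph{Related Work.}
The closest result is that of \cite{CWDS}, which builds on the fixed-time analysis of the weighted Poisson equation in \cite{LMMR}. The action is also bounded in terms of Poincar\'e constants in \cite{GTC1}. More recently, Chen and Liu \cite{CL} bounded the length of a modified path, assuming a uniform Poincar\'e inequality for each mixture component. For the linear interpolation itself they take absolute continuity as a hypothesis. Finite action is likewise a hypothesis of the complexity bounds in \cite{GTC2}. Examples with exponentially large speed, action or length are given in \cite{CWDS,GTC2,CL}.

Inequalities of $L_r$--$L_2$ type and their duality with Neumann problems are classical, see \cite{Mazya}. Every locally bounded energy satisfies some weak Poincar\'e inequality \cite{RW}, but by Proposition \ref{prop:sharp} this is not enough for transport. Good rates are known under convexity or Lyapunov conditions \cite{BL,CGGR} and for suitable perturbations \cite{CCG}.

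In tame geometry, Valette and Valette proved the unweighted Poincar\'e inequality on bounded subanalytic domains \cite{VV1}, and a uniform version in definable families for functions vanishing on the boundary \cite{VV2}. Here we need weights, unbounded domains and uniformity in time, with no boundary condition. Our main geometric tool is the decomposition of Kurdyka and Parusi\'nski \cite{KP}. We also borrow two general ideas: chaining local Poincar\'e inequalities, see \cite{HK}, and interleaving sublevel sets, as in the stability theory of persistence diagrams \cite{CEH}.

\section{Wasserstein Curves of Tame Boltzmann Densities}
\subsection{Background}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and set $\jx\coloneqq1+|x|$. Along a curve $\rho_t$, we abbreviate $\E_t\coloneqq\E_{\rho_t}$ and $\|\cdot\|_{p,t}\coloneqq\|\cdot\|_{L_p(\rho_t)}$. Positive constants $c,C$ may change from line to line and never depend on $t$.

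Let $I$ be a compact interval. By \cite[Theorem 8.3.1]{AGS}, a weakly continuous curve $\rho\colon I\to\mathcal P_2(\R^d)$ is \emph{absolutely continuous} for the Wasserstein distance $W_2$ if and only if
\begin{equation}\label{ce}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0
\end{equation}
holds in distributions for a Borel field with $\int_I\|v_t\|_{2,t}\,\d t<\infty$. Exactly one such field belongs for a.e.\ $t$ to the tangent space $T_{\rho_t}$, the closure of $\{\nabla g:g\in C_c^\infty(\R^d)\}$ in $L_2(\rho_t)$. We call it the \emph{optimal field}. Its norm is minimal and equals the metric speed \cite[Proposition 8.4.5]{AGS}. The \emph{action} of the curve is $\int_I\|v_t\|_{2,t}^2\,\d t$.

A weakly continuous curve of probability densities is a \emph{Fisher-Rao curve} if, in distributions,
\begin{equation}\label{fr}
\partial_t\rho_t=\alpha_t\rho_t,\qquad \E_t[\alpha_t]=0,
\end{equation}
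for a Borel function $\alpha$ with $\int_I\|\alpha_t\|_{1,t}\,\d t<\infty$.

Throughout, $p\in[2,\infty]$ and $r\in[1,2]$ satisfy $1/p+1/r=1$. Let $K_r(\rho)\in[0,\infty]$ be the best constant in
\begin{equation}\label{Kr}
\|g-\E_\rho[g]\|_{L_r(\rho)}\le K_r(\rho)\,\|\nabla g\|_{L_2(\rho)},\qquad g\in C_c^\infty(\R^d).
\end{equation}
Along a weakly continuous curve, $K_r(\rho_t)$ is lower semicontinuous in $t$. A standard duality argument, given in Appendix \ref{app:ac}, links \eqref{ce} and \eqref{fr}.

\begin{proposition}\label{prop:dual}
Let $\rho\colon I\to\mathcal P_2(\R^d)$ be a Fisher-Rao curve such that $m(t)\coloneqq K_r(\rho_t)\|\alpha_t\|_{p,t}$ is integrable. Then $\rho$ is absolutely continuous, and its optimal field satisfies $\|v_t\|_{2,t}\le m(t)$ for a.e.\ $t$.
\end{proposition}

The partial Poincar\'e inequality assumed in \cite{CWDS} reads $\int\|g_t\|_{2,t}^2\,\d t\le K\int\|\nabla g_t\|_{2,t}^2\,\d t$ whenever $\E_t[g_t]=0$. Testing it with $1_A(t)(g(x)-\E_t[g])$ and using continuity in $t$ gives $K_2(\rho_t)^2\le K$ for every $t$. So the case $p=r=2$ of the proposition recovers the absolute continuity and the action bound of \cite{CWDS}. The real task is to bound $K_r(\rho_t)$ without assuming such an inequality.

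\subsection{Tameness replaces the Poincar\'e Inequality}
Fix an o-minimal structure on the real field that contains the exponential function, see \cite{vdD}. We call sets and maps \emph{tame} if they are definable in it. By Wilkie's theorem \cite{Wilkie} such structures exist. Every function built in finitely many steps from polynomials, quotients, real powers, $\exp$, $\log$, $\max$ and $\min$ is tame. The sine function on $\R$ is not.

Let $\Omega\subseteq\R^d$ be a nonempty, connected, open tame set. The main case is $\Omega=\R^d$. An \emph{energy} is a Borel function $f\colon[0,1]\times\Omega\to\R$ which is absolutely continuous in $t$ for each $x$. We set $\partial_tf=0$ where the derivative does not exist. The associated density is $\rho_t=e^{-f_t}/Z_t$ on $\Omega$ and zero elsewhere.

\begin{definition}\label{def:env}
Let $q>0$ and $\kappa\ge1$. A \emph{$(q,\kappa)$-envelope} of $f$ is a continuous tame function $U\colon[0,1]\times\Omega\to[1,\infty)$ with
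\[
U-C\le f\le\kappa U+C,\qquad \sup_{t\in[0,1]}\int_\Omega\jx^qe^{-U_t}\,\d x<\infty .
\]
The envelope is \emph{regular} if there is $L\ge0$ such that, for every $x$, the function $t^{-L}U_t(x)$ is nonincreasing and $(1-t)^{-L}U_t(x)$ is nondecreasing on $(0,1)$. We put
\[
\omega=\omega(q,\kappa)\coloneqq\frac12-\frac1q-\frac{(\kappa-1)(q+d)}{2q}.
\]
\end{definition}

A continuous tame energy which is bounded below and has $\sup_t\int\jx^qe^{-f_t}\,\d x<\infty$ is its own envelope, up to an additive constant. Then $\kappa=1$, and $\omega>0$ just means $q>2$. If an envelope has moments of all orders, then $\omega>0$ for large $q$ whenever $\kappa<2$. Every envelope of the form $U_t=(1-t)U_0+tU_1$ is regular with $L=1$.

The following two theorems are our main results. They are proved in Appendices \ref{app:poincare} and \ref{app:ac}.

\begin{theorem}\label{thm:poincare}
Let $f$ have a $(q,\kappa)$-envelope, and let $1/p<\omega$. Then $K_r(\rho_t)<\infty$ for every $t\in[0,1]$. There is a finite set $\Sigma\subset[0,1]$, independent of $p$, such that
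\[
K_I\coloneqq\sup_{t\in I}K_r(\rho_t)<\infty\qquad\text{for every compact interval }I\subseteq[0,1]\setminus\Sigma .
\]
If the envelope is regular, one can take $\Sigma=\emptyset$.
\end{theorem}

\begin{theorem}\label{thm:ac}
In the setting of Theorem \ref{thm:poincare}, let $I=[t_0,t_1]\subseteq[0,1]\setminus\Sigma$ and assume $\int_I\|\partial_tf_t\|_{p,t}\,\d t<\infty$. Then $\rho$ is Wasserstein absolutely continuous on $I$. For a.e.\ $t\in I$ its optimal field is $v_t=\nabla s_t$, where $s_t\in L_r(\rho_t)\cap H^1_{\rm loc}(\Omega)$ is a weak solution of
\begin{equation}\label{poisson}
\nabla\cdot(\rho_t\nabla s_t)=\big(\partial_tf_t-\E_t[\partial_tf_t]\big)\rho_t ,
\end{equation}
and
\begin{equation}\label{speed}
\|v_t\|_{2,t}\le K_I\,\big\|\partial_tf_t-\E_t[\partial_tf_t]\big\|_{p,t}.
\end{equation}
If moreover $\Omega=\R^d$ and $f\in C^2([0,1]\times\R^d)$, then $\partial_t\varphi_t=v_t(\varphi_t)$, $\varphi_{t_0}(x)=x$, has a unique solution on $I$ for a.e.\ $x$, and $(\varphi_t)_\sharp\rho_{t_0}=\rho_t$.
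\end{theorem}

To prove Theorem \ref{thm:poincare}, we cover $\Omega$ by curved boxes on which $U_t$ is nearly constant. Only polynomially many in $h$ have mass above $e^{-h}$. The boxes belong to finitely many continuous families. By tameness, the members of one family with mass above $e^{-h}$ form a connected set once $h$ is large. Hence each box can be linked to a fixed central region without passing through much lighter boxes.

\section{Interpolations for Sampling}
\subsection{Linear and Learned Paths}
For the curves \eqref{interp}, the hypotheses can be read off from the end points. Envelopes of $f_0$ and $f_1$ are understood to be independent of time.

\begin{corollary}\label{cor:interp}
Let $f_0,f_1\colon\Omega\to\R$ have $(q,\kappa)$-envelopes with $\omega>0$, and let $f_t$ be given by \eqref{interp}. Assume either that $\psi=0$, or that $f_0=c|x|^2$ and $\psi$ is Lipschitz on $[0,1]\times\R^d$. Then $\rho$ is locally Lipschitz on $(0,1)$ with respect to $W_2$. If in addition
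\begin{equation}\label{delta}
\E_0\big[|f_1|^\delta\big]+\E_1\big[|f_0|^\delta\big]<\infty\qquad\text{for some }\delta>0,
\end{equation}
then Theorem \ref{thm:ac} applies with $I=[0,1]$, and
\begin{equation}\label{rate}
\|v_t\|_{2,t}\le C_\lambda\,\big(t(1-t)\big)^{\lambda-1}\qquad\text{for all }\lambda\in(0,1]\text{ with }\lambda<\delta\omega .
\end{equation}
In particular, $\rho$ is absolutely continuous on $[0,1]$. It has finite action if $\delta\omega>1/2$, and it is Lipschitz if $\delta\omega>1$.
\end{corollary}

The proof is in Appendix \ref{app:interp}. Any multilayer perceptron with a Lipschitz activation is an admissible $\psi$, whatever its weights. This includes the swish networks used in \cite{CWDS}.

For $\psi=0$ we have $\frac{\d}{\d t}\E_t[f_1-f_0]=-\|\alpha_t\|_{2,t}^2$, so the Fisher-Rao action equals
\begin{equation}\label{fraction}
\int_0^1\|\alpha_t\|_{2,t}^2\,\d t=\E_0[f_1-f_0]-\E_1[f_1-f_0].
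\end{equation}
Its finiteness, which is assumed in \cite{CWDS}, is \eqref{delta} with $\delta=1$. Thus, for continuous tame end points that are bounded below, the corollary replaces the Poincar\'e inequality along the whole curve by a moment of order $q>2$ at its two ends. It also replaces $\delta=1$ by any $\delta>0$.

\subsection{Where Transport Breaks Down}
The teleportation example of \cite{CWDS} has a very large velocity, but it is still an absolutely continuous curve. Just outside our hypotheses, no integrable velocity field exists at all.

\begin{proposition}\label{prop:sharp}
Let $\Omega=\R^d$, with $d=1$ in {\rm(ii)--(iv)}.
\begin{enumerate}
\item[\rm(i)] If $1/p>\omega(q,\kappa)$, there is an energy with a time-independent $(q,\kappa)$-envelope and $K_r=\infty$.
\item[\rm(ii)] The linear interpolation $f_t=(1+t)\sqrt{1+x^2}\,(1+\sin^2x)$ has a regular $(q,2)$-envelope for every $q$. It is absolutely continuous on no interval.
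\item[\rm(iii)] There is a linear interpolation whose end points have $(2,1)$-envelopes and which is not absolutely continuous on $[0,1]$.
\item[\rm(iv)] The polynomial $f_t=x^2+x^4(tx-1)^2$ has a $(q,1)$-envelope for every $q$, and $\sup_t\|\partial_tf_t\|_{p,t}<\infty$ for every $p<\infty$. Its curve is not absolutely continuous on $[0,1]$.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, condition \eqref{delta} holds for every $\delta$.
\end{proposition}

The calculations are in Appendix \ref{app:sharp}. Example (iv) shows that the set $\Sigma$ cannot be dropped for general tame curves. It has the form \eqref{interp} with $\psi=-x^6$.

\section{Examples}
We apply Corollary \ref{cor:interp} with $f_0=|x|^2/2$ and an arbitrary Lipschitz $\psi$. Recall that $K_2(\rho_1)<\infty$ implies that $\rho_1$ has an exponential moment \cite[Section 4.4]{BGL}.

\paragraph{Twisted Gaussian and Funnel.}
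Let $f_1=x_1^2+(x_2-x_1^3)^2$, or let $f_1=\frac{x_1^2}{18}+\frac{d-1}2x_1+\frac12e^{-x_1}\sum_{i\ge2}x_i^2$, which is Neal's funnel. Neither target has an exponential moment, so the theorem of \cite{CWDS} applies to no curve ending there. We may take $\kappa=1$ and any $q,\delta$. Hence the curves \eqref{interp} are Lipschitz, and for $\psi\in C^2$ the flow \eqref{ode} samples the target exactly.

\paragraph{Student Mixtures.}
For a finite mixture of Student distributions with $\nu>2$ degrees of freedom, we may take $\kappa=1$, $q<\nu$ and $\delta<\nu/2$. So \eqref{rate} holds for all $\lambda\in(0,1]$ with $\lambda<(\nu-2)/4$. The curve is always absolutely continuous. It has finite action for $\nu>4$ and is Lipschitz for $\nu>6$.

\paragraph{Lennard-Jones Clusters.}
Let $\Omega\subset\R^{3n}$ be the set of configurations of $n\ge2$ distinct points, and let $f_1=|x|^2/2+\sum_{i<j}(|x_i-x_j|^{-12}-2|x_i-x_j|^{-6})$. Here $\E_0[f_1]=\infty$, so \eqref{fraction} is infinite. Nevertheless \eqref{delta} holds for $\delta<1/4$, and the curve is absolutely continuous.

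\paragraph{Rough Energies.}
Let $f_1$ be any Borel function with $a|x|^k-C\le f_1\le b|x|^k+C$, where $k>0$ and $0<a\le b<2a$. Then $1+a|x|^k$ is an envelope with $\kappa=b/a$, and the curve is Lipschitz. Such an energy may have infinitely many wells of unbounded depth.

\section{Conclusions}
\paragraph{Discussion.}
For tame energies, the existence of a velocity field along the linear and learned interpolations follows from moment conditions and needs no spectral gap. The counterexamples exhibit three obstructions: tails that are too heavy, barriers twice as high as the wells behind them, and wells that arrive from infinity at an exceptional time.

\paragraph{Limitations and Outlook.}
Our constants are not explicit. By \cite{CWDS,GTC2,CL}, they can be exponentially large in the distance between modes, so the results do not say that the field is easy to learn. Energies that are unbounded below are not covered. We also leave open the endpoint $1/p=\omega$ in Theorem \ref{thm:poincare}, and the existence of the flow when $\Omega\ne\R^d$.

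\appendix
\section{Appendix}
\subsection{Prerequisites from tame geometry}
We use four known facts. The first three are in \cite[Chapters 1, 3, 6, 7 and 9]{vdD}. The fourth is part of the L-regular decomposition with parameters \cite[Proposition 1.4]{KP}, which is also recalled in \cite{PR}. We write $E_\zeta\coloneqq\{x:(\zeta,x)\in E\}$.

\begin{enumerate}
\item[(T1)] Sets and maps defined from tame ones by first-order formulas are tame. In particular, this holds for images, suprema and infima. A tame subset of $\R$ is a finite union of points and intervals. A tame function of one variable is $C^1$ outside a finite set.
\item[(T2)] \emph{Cell decomposition.} Cells are built one coordinate at a time. Over a cell, one takes either the graph of a continuous tame function, or the open band between two such functions, with $\pm\infty$ allowed. Cells are connected. The domain of a tame map splits into finitely many cells on which the map is continuous, in such a way that their projections onto any initial block of coordinates are pairwise equal or disjoint.
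\item[(T3)] \emph{Hardt triviality.} If $\pi\colon X\to\R^m$ is continuous and tame, then $\R^m$ splits into finitely many tame sets $Y$ over which $\pi$ is trivial. That is, $\pi^{-1}(Y)$ is homeomorphic to a product $Y\times X_Y$, with $\pi$ corresponding to the projection onto $Y$.
\item[(T4)] Let $E\subset\R^m\times\R^d$ be tame with bounded fibres. Then $E$ splits into finitely many tame sets $E^j$, and there are orthogonal maps $O_j$ of $\R^d$, such that each $O_jE^j_\zeta$ is either a null set or has the form
\[
\{(x',y):x'\in B_\zeta,\ a_\zeta(x')<y<b_\zeta(x')\}.
\]
Here $B_\zeta\subset\R^{d-1}$ is open, and $a_\zeta<b_\zeta$ are $C^1$ functions whose gradients are bounded by a constant depending only on $d$.
\end{enumerate}

The first lemma covers tame sets by curved boxes with nearly constant Jacobian.

\begin{lemma}\label{lem:boxes}
Let $E\subset\R^m\times\R^d$ be tame, with all fibres in the unit ball. There are finitely many tame sets $\Theta^i\subset\R^m\times(0,1]^d$, tame maps $\Phi^i\colon\Theta^i\times(0,1)^d\to\R^d$ and a constant $C$ with the following properties.
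\begin{enumerate}
\item[\rm(a)] For $\theta=(\zeta,\ell)\in\Theta^i$, the map $\Phi^i_\theta\colon(0,1)^d\to E_\zeta$ is injective and $C^1$, and
\[
\|\nabla\Phi^i_\theta\|\le C,\qquad \ell_1\cdots\ell_d\le|\det\nabla\Phi^i_\theta|\le2^d\ell_1\cdots\ell_d .
\]
\item[\rm(b)] For each $\zeta$, the images of the maps $\Phi^i_{(\zeta,\ell)}$ with $\ell\in\{1,\frac12,\frac14,\dots\}^d$ cover $E_\zeta$ up to a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. Apply (T4) and treat each $E^j$ separately, keeping only those $\zeta$ for which $E^j_\zeta$ has nonempty interior. By (T1), $B_\zeta$, $a_\zeta$ and $b_\zeta$ form tame families, and $0<b_\zeta-a_\zeta\le2$. For $\ell_d\in(0,1]$, the sets
\[
B_{\zeta,\ell_d}\coloneqq\{x'\in B_\zeta:\ \ell_d<b_\zeta(x')-a_\zeta(x')\le2\ell_d\}
\]
form a tame family in the unit ball of $\R^{d-1}$. Those with $\ell_d\in\{1,\frac12,\dots\}$ cover $B_\zeta$. For each map $\Phi'$ which the induction hypothesis provides for this family, put
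\[
\Phi(z',z_d)\coloneqq O_j^{-1}\Big(\Phi'(z'),\ (1-z_d)\,a_\zeta(\Phi'(z'))+z_d\,b_\zeta(\Phi'(z'))\Big).
\]
For $d=1$ the base is a point and $\Phi'$ is absent, which starts the induction. The map $\Phi$ is injective with uniformly bounded derivative, and $|\det\nabla\Phi|=|\det\nabla\Phi'|\,(b_\zeta-a_\zeta)\circ\Phi'$. This gives (a). Fubini's theorem gives (b).
\end{proof}

The second lemma shows that high sublevel sets are connected, and controls how the threshold moves in time. The empty set counts as connected.

\begin{lemma}\label{lem:connect}
Let $D$ be a cell and let $u\colon[0,1]\times D\to[1,\infty)$ be tame. Assume that $u_t(\theta)$ is continuous in $t$ for each $\theta$, and that $u_t\le\bar u$ for a continuous function $\bar u$ on $D$. Then there is a tame function $H\colon[0,1]\to[1,\infty)$ such that $\{\theta\in D:u_t(\theta)<h\}$ is connected whenever $h>H(t)$. If, for some $L\ge0$, $t^{-L}u_t$ is nonincreasing and $(1-t)^{-L}u_t$ is nondecreasing on $(0,1)$, then $H$ is bounded.
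\end{lemma}

\begin{proof}
For $h\le\infty$ let $S_{t,h}\coloneqq\{(\theta,y)\in D\times\R:u_t(\theta)<y<h\}$. The set $S_{t,\infty}$ is connected, because it is the union of the connected set $\{y>\bar u(\theta)\}$ and of vertical half-lines that meet it.

Fix $t$. By (T3), finitely many points cut $\R$ into open intervals $(a,b)$ over which the map $(\theta,y)\mapsto y$ on $S_{t,\infty}$ is trivial. For $a<h<b$, take an increasing homeomorphism $(a,h)\to(a,b)$ which is the identity near $a$. Acting by it in the trivialization shows that $S_{t,h}$ is homeomorphic to $S_{t,b}$. Hence the set of $h$ for which $S_{t,h}$ is disconnected is a finite union of intervals $(a,b]$ with $1\le a<b<\infty$. Let $H(t)$ be its maximum, or $1$ if it is empty.

By (T3), applied to the projection $(t,h,\theta,y)\mapsto(t,h)$, the pairs $(t,h)$ with disconnected $S_{t,h}$ form a tame set. So $H$ is tame. Since $\{u_t<h\}$ is the projection of $S_{t,h}$ onto $D$, the first claim follows.

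For the second claim fix $t\in(0,1)$. Put $c_s\coloneqq(t/s)^L$ for $0<s\le t$ and $c_s\coloneqq((1-t)/(1-s))^L$ for $t\le s<1$. Then $c_s\ge1$ and $u_t\le c_su_s$. We show that
\begin{equation}\label{Hcomp}
H(s)\ge H(t)/c_s\qquad\text{for all $s$ near $t$}.
\end{equation}
This is clear if $H(t)=1$. Otherwise pick two points in different components of $S_{t,H(t)}$. The continuous map $(\theta,y)\mapsto(\theta,c_sy)$ sends $S_{s,H(t)/c_s}$ into $S_{t,H(t)}$. For $s$ near $t$ its image contains both points, because $c_s\to1$ and $u_s\to u_t$ pointwise. So $S_{s,H(t)/c_s}$ is disconnected, which proves \eqref{Hcomp}.

By (T1), apart from finitely many points, $[0,1]$ is a finite union of open intervals on which $H$ is $C^1$. There, \eqref{Hcomp} gives
\[
-\frac{L}{1-t}\,H(t)\le H'(t)\le\frac Lt\,H(t).
\]
Fix a point $\tau$ in such an interval. Within the interval we get $H(t)\le\tau^{-L}H(\tau)$ for $t\ge\tau$, and $H(t)\le(1-\tau)^{-L}H(\tau)$ for $t\le\tau$. Hence $H$ is bounded.
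\end{proof}

\subsection{The Poincar\'e inequality for tame envelopes}\label{app:poincare}

\begin{proof}[Proof of Theorem \ref{thm:poincare}]
Let $U$ be the envelope, and let $\mu_t\coloneqq e^{-U_t}\,\d x$ on $\Omega$. Put
\[
\gamma\coloneqq\frac{q+d}q,\qquad \sigma\coloneqq\frac2q+(\kappa-1)\gamma=1-2\omega .
\]
Since $(1+\sigma)/2=1-\omega<1/r$, we can fix $\varepsilon>0$ and $\beta$ with
\begin{equation}\label{beta}
\frac{1+\sigma(1+\varepsilon)}2<\beta<\frac1r .
\end{equation}
Constants below do not depend on $t$, on the box, on the level $h$ or on the test function.

\medskip\noindent\emph{Step 1: Boxes and their levels.}
Apply Lemma \ref{lem:boxes} to the family
\[
E_{(\tau,k,R)}\coloneqq R^{-1}\{x\in\Omega:\ k\le U_\tau(x)<k+1,\ R/2\le\jx<R\},\qquad \tau\in[0,1],\ k\ge1,\ R\ge2,
\]
and multiply the resulting maps by $R$. We obtain one tame set $\Theta$ of parameters $\theta=(i,\tau,k,R,\ell)$ and maps $\Phi_\theta\colon(0,1)^d\to\Omega$. With $R_\theta\coloneqq R$ and $V_\theta\coloneqq R^d\ell_1\cdots\ell_d\le R^d$, they satisfy
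\begin{equation}\label{chart}
\|\nabla\Phi_\theta\|\le CR_\theta,\qquad V_\theta\le|\det\nabla\Phi_\theta|\le2^dV_\theta .
\end{equation}
Let $J\coloneqq[\frac14,\frac34]^d$. We call $Q_\theta\coloneqq\Phi_\theta((0,1)^d)$ a box and the compact set $P_\theta\coloneqq\Phi_\theta(J)$ its core. Then $|P_\theta|\ge2^{-d}V_\theta$ and $|Q_\theta|\le2^dV_\theta$. For every $t\in[0,1]$, not only for $t=\tau$, define
\[
F_t(\theta)\coloneqq\max_{P_\theta}U_t,\qquad u_t(\theta)\coloneqq F_t(\theta)-\log V_\theta+c_0 .
\]
Both functions are tame and continuous in $t$. The moment bound in Definition \ref{def:env}, restricted to $P_\theta$, gives $R_\theta^qV_\theta\le Ce^{F_t(\theta)}$. As $V_\theta\le R_\theta^d$, it follows that $\log V_\theta\le\frac d{q+d}F_t(\theta)+C$. So we can fix the constant $c_0$ such that
\begin{equation}\label{levels}
u_t\ge1,\qquad F_t\le\gamma u_t,\qquad R_\theta^q\le Ce^{u_t(\theta)} .
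\end{equation}

Let $\mathcal D_t\subset\Theta$ be the countable set of parameters for which $\tau=t$, $k$ is an integer, and $R,\ell_1,\dots,\ell_d$ are integer powers of $2$. The boxes $Q_\eta$, $\eta\in\mathcal D_t$, cover $\Omega$ up to a null set. On each of them $|U_t-F_t(\eta)|\le1$, so
\begin{equation}\label{mass}
\mu_t(Q_\eta)\le Ce^{-u_t(\eta)},\qquad\eta\in\mathcal D_t .
\end{equation}
If $\eta\in\mathcal D_t$ and $u_t(\eta)\le h$, then \eqref{levels} gives $k\le\gamma h$ and $\log R\le Ch$. Moreover, $\sum_j\log(1/\ell_j)=d\log R+u_t(\eta)-F_t(\eta)-c_0\le Ch$. So each of the $d+2$ discrete parameters $k,R,\ell_j$ takes at most $Ch$ values. For $h\ge1$ and $a>0$ we conclude that
\begin{equation}\label{count}
\#\{\eta\in\mathcal D_t:u_t(\eta)\le h\}\le Ch^{d+2},\qquad \sum_{\eta\in\mathcal D_t}e^{-au_t(\eta)}\le C_a .
\end{equation}

\medskip\noindent\emph{Step 2: Continuous families of boxes.}
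For $g\in C_c^\infty(\R^d)$ let
\[
G(\theta)\coloneqq\frac1{|J|}\int_Jg(\Phi_\theta(z))\,\d z .
\]
Apply (T2) to the map $(\theta,z)\mapsto\Phi_\theta(z)$. The projections of the cells partition $\Theta$ into finitely many cells $D$. A cell over $D$ either has null fibres, or arises from $D$ by taking $d$ bands and is then relatively open in $D\times\R^d$. Hence $\theta_n\to\theta$ in $D$ implies $\Phi_{\theta_n}(z)\to\Phi_\theta(z)$ for a.e.\ $z$. By dominated convergence, $G$ is continuous on each $D$, for every $g$. After a further subdivision, the finite tame function $\bar u\coloneqq\max_tu_t$ is continuous on each $D$ as well.

Lemma \ref{lem:connect} now gives a function $H_D$ for each $D$. Let $H\coloneqq\max_DH_D$. This function is tame, hence continuous outside a finite set $\Sigma$. If $U_t\le cU_s$ for some $c\ge1$, then \eqref{levels} and Bernoulli's inequality give
\[
u_t\le u_s+(c-1)F_s\le\big(1+\gamma(c-1)\big)u_s\le c^\gamma u_s .
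\]
So if $U$ is regular with exponent $L$, the second part of Lemma \ref{lem:connect} applies with exponent $\gamma L$. Then $H$ is bounded, and we take $\Sigma=\emptyset$. It remains to prove
\begin{equation}\label{goal}
K_r(\rho_t)\le Ce^{\beta H(t)}\qquad\text{for all }t\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 3: Local inequalities.}
Fix $t$ and $g\in C_c^\infty(\R^d)$ with
\begin{equation}\label{normal}
\int_\Omega|\nabla g|^2e^{-\kappa U_t}\,\d x\le1 .
\end{equation}
Apply the Poincar\'e inequality on $J$ and on $(0,1)^d$ to $g\circ\Phi_\theta$, in both cases subtracting the mean over $J$. Changing variables with \eqref{chart} yields
\[
\int_X|g-G(\theta)|^2\,\d x\le CR_\theta^2\int_X|\nabla g|^2\,\d x\qquad\text{for }X\in\{P_\theta,Q_\theta\}.
\]
By \eqref{levels}, $R_\theta^2e^{(\kappa-1)F_t(\theta)}\le Ce^{\sigma u_t(\theta)}$. Recall that $U_t\le F_t(\theta)$ on $P_\theta$, and that $|U_t-F_t(\eta)|\le1$ on $Q_\eta$ for $\eta\in\mathcal D_t$. With \eqref{normal} we obtain
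\begin{align}
\int_{P_\theta}|g-G(\theta)|^2\,\d x&\le Ce^{F_t(\theta)+\sigma u_t(\theta)}&&\text{for }\theta\in\Theta,\label{loc1}\\
\int_{Q_\eta}|g-G(\eta)|^2\,\d\mu_t&\le Ce^{\sigma u_t(\eta)}&&\text{for }\eta\in\mathcal D_t.\label{loc2}
\end{align}

\medskip\noindent\emph{Step 4: Chaining.}
Let $\theta\in\Theta$ with $u_t(\theta)<h$. By \eqref{mass} and \eqref{count}, the boxes $Q_\eta$ with $\eta\in\mathcal D_t$ and $u_t(\eta)>(1+\varepsilon)h$ have total $\mu_t$-mass at most $Ce^{-(1+\varepsilon/2)h}$. On $P_\theta$ we have $\d x\le e^{F_t(\theta)}\,\d\mu_t$, and $e^{F_t(\theta)}\le CV_\theta e^h$. So these boxes cover a part of $P_\theta$ of measure at most $CV_\theta e^{-\varepsilon h/2}$. This is at most $|P_\theta|/2$ once $h\ge h_0$, for a constant $h_0\ge1$.

Let $h\ge h_0$. By \eqref{count}, there is then $\eta\in\mathcal D_t$ with $u_t(\eta)\le(1+\varepsilon)h$ such that $A\coloneqq P_\theta\cap Q_\eta$ has measure $|A|\ge cV_\theta h^{-d-2}$. By \eqref{loc1} and \eqref{loc2},
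\[
|A|\,|G(\theta)-G(\eta)|^2\le2\int_A|g-G(\theta)|^2\,\d x+2e^{F_t(\theta)}\int_A|g-G(\eta)|^2\,\d\mu_t\le Ce^{F_t(\theta)+\sigma(1+\varepsilon)h}.
\]
Therefore
\[
|G(\theta)-G(\eta)|\le Ch^{(d+2)/2}e^{(1+\sigma(1+\varepsilon))h/2}.
\]
Thus $G(\{u_t<h\})$ is covered by at most $Ch^{d+2}$ intervals of this radius. If also $h>H(t)$, then $G(\{\theta\in D:u_t(\theta)<h\})$ is an interval for each $D$, by Step 2. Its length is at most the total length of the cover. By \eqref{beta},
\begin{equation}\label{osc}
|G(\theta)-G(\theta')|\le Ce^{\beta h}\qquad\text{if }\theta,\theta'\in D,\quad h>\max\{u_t(\theta),u_t(\theta'),H(t),h_0\}.
\end{equation}

\medskip\noindent\emph{Step 5: Summation.}
Choose one point $\theta_D$ in each cell $D$, independently of $t$ and $g$. Since $\Omega$ is connected, the finitely many cores $P_{\theta_D}$ lie in a connected finite union $\Omega_0$ of open balls with closures in $\Omega$. The unweighted Poincar\'e inequality holds on $\Omega_0$, and $U$ is bounded on $[0,1]\times\Omega_0$. Let $\bar g$ be the Lebesgue mean of $g$ over $\Omega_0$. Then \eqref{normal} gives $\int_{\Omega_0}|g-\bar g|^2\,\d x\le C$, so $|G(\theta_D)-\bar g|\le C$ for all $D$.

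For $\eta\in\mathcal D_t\cap D$, apply \eqref{osc} to $\eta$ and $\theta_D$ with $h=u_t(\eta)+\bar u(\theta_D)+H(t)+h_0$. This gives $|G(\eta)-\bar g|\le Ce^{\beta H(t)+\beta u_t(\eta)}$. By H\"older's inequality, \eqref{mass}, \eqref{loc2} and \eqref{beta},
\begin{align*}
\int_{Q_\eta}|g-\bar g|^r\,\d\mu_t
&\le C\mu_t(Q_\eta)^{1-r/2}e^{r\sigma u_t(\eta)/2}+C\mu_t(Q_\eta)\,|G(\eta)-\bar g|^r\\
&\le Ce^{r\beta H(t)}\,e^{-(1-r\beta)u_t(\eta)} .
\end{align*}
Since $r\beta<1$, we can sum over $\eta\in\mathcal D_t$ by \eqref{count}. By homogeneity, we have shown that
\[
\|g-\bar g\|_{L_r(\mu_t)}\le Ce^{\beta H(t)}\Big(\int_\Omega|\nabla g|^2e^{-\kappa U_t}\,\d x\Big)^{1/2}\qquad\text{for all }g\in C_c^\infty(\R^d).
\]
Finally, Definition \ref{def:env} gives $c\le Z_t\le C$, and hence
\begin{equation}\label{sandwich}
ce^{-\kappa U_t}\le\rho_t\le Ce^{-U_t}\qquad\text{on }\Omega .
\end{equation}
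Together with $\|g-\E_t[g]\|_{r,t}\le2\|g-\bar g\|_{r,t}$, this proves \eqref{goal}.
\end{proof}

\subsection{Existence of the velocity field and of the flow}\label{app:ac}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $m(t)<\infty$. Since $\E_t[\alpha_t]=0$, H\"older's inequality and \eqref{Kr} give $|\E_t[g\alpha_t]|\le m(t)\|\nabla g\|_{2,t}$. By the Riesz theorem there is a unique $w_t\in T_{\rho_t}$ with
\begin{equation}\label{weak}
\E_t[\langle w_t,\nabla g\rangle]=\E_t[g\alpha_t]\qquad\text{for all }g\in C_c^\infty(\R^d),
\end{equation}
and $\|w_t\|_{2,t}\le m(t)$.

We need a jointly Borel version of $w$. Let $(g_j)$ be dense in $C_c^\infty(\R^d)$ for the $C^1$ norm, and let $w_t^n$ be the orthogonal projection of $w_t$ onto the span of $\nabla g_1,\dots,\nabla g_n$ in $L_2(\rho_t)$. By the Gram-Schmidt procedure and \eqref{weak}, $w^n_t=\sum_{j\le n}c_{nj}(t)\nabla g_j$ with Borel coefficients. We have $\|w_t^n-w_t\|_{2,t}\to0$, and these norms are at most $m(t)$. By dominated convergence, $(w^n)$ is a Cauchy sequence in $L_1(\rho_t\,\d x\,\d t)$. A Borel representative $v$ of its limit satisfies $v_t=w_t$ for a.e.\ $t$. Now \eqref{weak} and \eqref{fr} give \eqref{ce}. As $v_t\in T_{\rho_t}$, this field is the optimal one.
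\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac}]
The functions $e^{-f_t}$ are uniformly bounded, pointwise continuous in $t$, and have bounded moments of order $q>2$. So $\rho$ is a weakly continuous curve in $\mathcal P_2(\R^d)$. By assumption, $|\partial_tf|e^{-f}$ is integrable over $I\times\Omega$. Fubini's theorem shows that $Z_t$ is absolutely continuous on $I$, with $\partial_tZ_t=-Z_t\,\E_t[\partial_tf_t]$. Hence \eqref{fr} holds with $\alpha_t=\E_t[\partial_tf_t]-\partial_tf_t$. Theorem \ref{thm:poincare} and Proposition \ref{prop:dual} yield absolute continuity and \eqref{speed}.

For a.e.\ $t$, choose $g_n\in C_c^\infty(\R^d)$ with $\nabla g_n\to v_t$ in $L_2(\rho_t)$. By \eqref{Kr}, $g_n-\E_t[g_n]$ converges in $L_r(\rho_t)$ to some $s_t$. By \eqref{sandwich}, $\rho_t$ is locally bounded away from zero on $\Omega$, uniformly in $t$. Hence $s_t\in H^1_{\rm loc}(\Omega)$ and $\nabla s_t=v_t$. Equation \eqref{weak} is the weak form of \eqref{poisson}.

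Now let $\Omega=\R^d$ and $f\in C^2$. Then $s_t$ solves $\Delta s_t-\langle\nabla f_t,\nabla s_t\rangle=-\alpha_t$ weakly. Let $B$ be a ball, $2B$ the concentric ball of twice the radius, and $\bar s_t$ the Lebesgue mean of $s_t$ over $2B$. The coefficients $\nabla f_t$ are bounded in $C^1(2B)$, uniformly in $t$. Interior regularity and Schauder estimates \cite[Chapters 6, 8 and 9]{GT}, followed by the Poincar\'e inequality on $2B$, give
\[
\|v_t\|_{C^1(B)}\le C_B\big(\|s_t-\bar s_t\|_{L_2(2B)}+\|\alpha_t\|_{C^1(2B)}\big)\le C_B\big(\|v_t\|_{2,t}+1+\|\partial_tf_t\|_{1,t}\big).
\]
Taking the pointwise limit of spatial mollifications, we may assume that the Borel field $v$ equals this $C^1$ representative for a.e.\ $t$. Thus $\int_I\big(\sup_B|v_t|+\mathrm{Lip}(v_t,B)\big)\,\d t<\infty$ for every ball $B$, and $\int_I\|v_t\|_{1,t}\,\d t<\infty$. Under these two conditions, \cite[Proposition 8.1.8]{AGS} states that the characteristics exist on all of $I$ for $\rho_{t_0}$-a.e.\ initial point and transport $\rho_{t_0}$ to $\rho_t$. They are unique by the local Lipschitz bound.
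\end{proof}

\subsection{Application to the two interpolations}\label{app:interp}

\begin{proof}[Proof of Corollary \ref{cor:interp}]
Adding constants to $f_0$ and $f_1$ does not change the curve, so we assume $f_0,f_1\ge1$. Let $U_0,U_1$ be their envelopes, and write
\[
f_t=(1-t)\tilde f_t+tf_1,\qquad \tilde f_t\coloneqq f_0+t\psi_t .
\]
In the learned case we have $|\psi|+|\partial_t\psi|\le C\jx$. All conditions on $\omega$ are strict inequalities, so we may increase $\kappa$ slightly and assume $\kappa>1$. In this case we replace $U_0$ by $1+\kappa^{-1/2}f_0$. Then in both cases $U_0-C\le\tilde f_t\le\kappa U_0+C$. Hence $U_t\coloneqq(1-t)U_0+tU_1$ is a regular $(q,\kappa)$-envelope of $f$, where the moment bound follows from $e^{-U_t}\le e^{-U_0}+e^{-U_1}$. So $\Sigma=\emptyset$, and it remains to estimate $\|\partial_tf_t\|_{p,t}$.

Let $w\coloneqq f_0+f_1$. Then $|\partial_tf_t|\le Cw$, and $f_i\le CU_i$ gives $t(1-t)w\le CU_t$. For every $n\in[1,\infty)$ we have
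\begin{equation}\label{Umom}
\sup_t\int_\Omega U_t^n\,e^{-U_t}\,\d x<\infty .
\end{equation}
Indeed, where $U_t\le(2d+2)\log\jx$, the integrand is at most $C\jx^qe^{-U_t}$. Elsewhere it is at most $Ce^{-U_t/2}\le C\jx^{-d-1}$. With \eqref{sandwich} we obtain
\begin{equation}\label{wn}
\|w\|_{n,t}\le\frac{C_n}{t(1-t)} .
\end{equation}
By Theorem \ref{thm:ac}, $\rho$ is locally Lipschitz on $(0,1)$.

Now assume \eqref{delta}. Together with \eqref{Umom} at $t=0,1$, it gives $\int w^\delta(e^{-f_0}+e^{-f_1})\,\d x<\infty$. We have $e^{-f_t}\le e^{-\tilde f_t}+e^{-f_1}$. In the linear case $\tilde f_t=f_0$. In the learned case $e^{-\tilde f_t}\le e^{C\jx}e^{-f_0}$, and $e^{C\jx}$ has Gaussian moments of all orders. In both cases, H\"older's inequality yields
\[
\sup_t\E_t[w^{\delta'}]<\infty\qquad\text{for }0<\delta'<\delta .
\]
Given $\lambda$ as in \eqref{rate}, choose $p,p_1$ with $\lambda/\delta<1/p_1<1/p<\omega$, and let $1/p_2\coloneqq1/p-1/p_1$. By the inequalities of H\"older and Jensen, and by \eqref{wn},
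\[
\|w\|_{p,t}\le\|w^\lambda\|_{p_1,t}\,\|w\|_{p_2,t}^{1-\lambda}\le C\big(t(1-t)\big)^{\lambda-1}.
\]
This is integrable over $[0,1]$. So Theorem \ref{thm:ac} applies, and \eqref{speed} gives \eqref{rate}.
\end{proof}

\subsection{Calculations for the counterexamples}\label{app:sharp}
We prove Proposition \ref{prop:sharp}.

\paragraph{The range of exponents, part (i).}
Choose $b>q$ with $1/p>\omega(b,\kappa)$, and let $U\coloneqq1+(b+d)\log\jx$. Put $f=\kappa U$ on the annuli $4^n\le|x|\le2\cdot4^n$, $n\ge1$, and $f=U$ elsewhere. Then $U$ is a $(q,\kappa)$-envelope. For $R=4^n$, let $g$ be a smooth cutoff with values in $[0,1]$ such that $g=1$ for $|x|\le R$, $g=0$ for $|x|\ge2R$, and $|\nabla g|\le C/R$. As $n\to\infty$ we have $\E_\rho[g]\to1$, while the annulus $2R<|x|<4R$ has mass at least $cR^{-b}$. Hence
\[
\|g-\E_\rho[g]\|_{L_r(\rho)}\ge cR^{-b/r},\qquad
\|\nabla g\|_{L_2(\rho)}^2\le CR^{d-2-\kappa(b+d)}=CR^{-2b(1-\omega(b,\kappa))}.
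\]
So $K_r(\rho)\ge cR^{b(1/p-\omega(b,\kappa))}\to\infty$.

\paragraph{A lower bound on the line.}
Let $d=1$ and $f_t=f_0+tw$, where $f_0$ and $w\ge0$ are continuous, $w(x)\to\infty$ as $x\to\infty$, and $\int(1+w)e^{-f_0}\,\d x<\infty$. Suppose that $\rho$ is absolutely continuous on some interval. For a.e.\ $t$ in that interval, \eqref{ce} reads $\partial_x(\rho_tv_t)=(w-\E_t[w])\rho_t$. Since $\rho_tv_t$ is integrable,
\[
\rho_t(x)v_t(x)=-\int_x^\infty(w-\E_t[w])\rho_t\,\d y .
\]
The quantities $\E_t[w]$, $Z_t$ and $1/Z_t$ are bounded. Hence, for a large $x_0$ independent of $t$,
\begin{equation}\label{flux}
\|v_t\|_{2,t}^2\ge c\int_{x_0}^\infty e^{f_t(x)}\Big(\int_x^\infty we^{-f_t}\,\d y\Big)^2\d x .
\end{equation}

\paragraph{The factor two, part (ii).}
Here $f_0=w=\sqrt{1+x^2}\,(1+\sin^2x)$, and the envelope is $(1+t)\sqrt{1+x^2}$. Condition \eqref{delta} is clear. On $I_n\coloneqq[(n-\frac12)\pi,(n-\frac12)\pi+n^{-1/2}]$ we have $\sin^2x\ge1-1/n$, so $f_t\ge2(1+t)\pi n-C$. On $[n\pi,n\pi+n^{-1/2}]$, which lies to the right of $I_n$, we have $f_t\le(1+t)\pi n+C$ and $w\ge n$. Thus for large $n$ the contribution of $I_n$ to \eqref{flux} is at least
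\[
c\,n^{-1/2}e^{2(1+t)\pi n}\big(n^{1/2}e^{-(1+t)\pi n}\big)^2=c\,n^{1/2}.
\]
So the right-hand side of \eqref{flux} is infinite for every $t$, and the curve is absolutely continuous on no interval.

\paragraph{Second moments, part (iii).}
Let
\[
w\coloneqq\log(3+|x|),\qquad e^{-f_0}\coloneqq\frac1{(3+|x|)^3\,w\,(\log w)^2},\qquad f_1\coloneqq f_0+w .
\]
Both energies are continuous, tame and bounded below, and both densities have finite second moments. The energies grow logarithmically, so \eqref{delta} holds for every $\delta$. Restricting the inner integral in \eqref{flux} to $[x,2x]$ shows that it is at least $cx\log x\,e^{-f_t(x)}$. Substituting $y=\log x$, we get for small $t$
\[
\|v_t\|_{2,t}^2\ge c\int_{x_0}^\infty\frac{x^{-1-t}\log x}{(\log\log x)^2}\,\d x\ge c\int_{1/t}^{2/t}\frac{ye^{-ty}}{(\log y)^2}\,\d y\ge\frac c{(t\log(1/t))^2}.
\]
Hence $\|v_t\|_{2,t}$ cannot be integrable near $t=0$.

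\paragraph{An exceptional time, part (iv).}
Since $f_t\ge x^2$ and $\partial_tf$ is a polynomial, $1+f$ is an envelope and the bounds on $\partial_tf$ hold. For small $\tau>0$, choose a smooth $g\colon\R\to[0,1]$ with $|g'|\le1$ such that $g=0$ for $x\le1/(8\tau)$ and $g=1$ for $x\ge1/(4\tau)$. For $t\in[\tau,2\tau]$ we have $f_t\ge x^2+x^4/4$ on the support of $g'$, so $\|g'\|_{2,t}\le Ce^{-c/\tau^4}$.

On $[\frac1{2\tau},\frac1{2\tau}+\tau]$ we have $f_{2\tau}\le\frac1{4\tau^2}+C$, which gives $\E_{2\tau}[g]\ge c\tau e^{-1/(4\tau^2)}$. On $[\frac1{8\tau},\frac3{4\tau}]$ we have $f_\tau\ge x^2+x^4/16$, and to the right of this interval $f_\tau\ge x^2$. This gives $\E_\tau[g]\le Ce^{-9/(16\tau^2)}$.

Suppose that $\rho$ is absolutely continuous on $[0,1]$. We test \eqref{ce} with $g$, as in the lower bound for the length in \cite{CL}. For small $\tau$ this yields
\[
e^{-1/\tau^2}\le\E_{2\tau}[g]-\E_\tau[g]\le\int_\tau^{2\tau}\|g'\|_{2,t}\,\|v_t\|_{2,t}\,\d t\le Ce^{-c/\tau^4},
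\]
which is false as $\tau\to0$. \qed

\end{document}
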